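# On the Resolution Complexity of WL-Indistinguishable Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks for SAT are limited by the Weisfeiler-Leman (WL) hierarchy, and clause-learning solvers are limited by resolution. Peltonen and Wattenhofer constructed unsatisfiable formulas that the $k$-WL test cannot tell from satisfiable ones, and noted that they resemble hard instances for resolution. We show that such indistinguishability itself causes hardness. If the WL classes of literals have at most five elements, or have bounded size and satisfy a group-theoretic condition, then every resolution refutation has size $2^{k^{\Omega(1)}}$. The bound is independent of the number $n$ of variables, whereas the size-width relation gives nothing for $k\le\sqrt n$. The same bound holds for graph isomorphism formulas. We also prove that any system of parity constraints of arity $r$ with a resolution refutation of size $S$ has one of width $r+O(\log^7 S)$. Hence resolution proofs for arbitrary parity formulas of bounded arity can be found in quasi-polynomial time, as was known for Tseitin formulas.

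## 1 Introduction

Resolution is the proof system behind conflict-driven clause learning (CDCL). A run of a CDCL solver on an unsatisfiable formula yields a resolution refutation, so lower bounds on refutation size apply to every branching and restart heuristic (Beame et al., 2004).

Learning-based solvers face a different limit. A graph neural network (GNN) bounded by the $k$-WL test gives the same answer on any two formulas that the test does not distinguish. Peltonen & Wattenhofer (2026) realized the graphs of Cai et al. (1992) as the literal-clause graphs of two formulas, only one of which is satisfiable. They observed that these formulas are close to Tseitin formulas, which are hard for resolution.

Known results explain this coincidence only in part. An indistinguishable satisfiable partner forces refutations to contain wide clauses (cf. Atserias & Dalmau, 2008; Grädel et al., 2019). For a 3-CNF with $n$ variables, width $w$ forces size $\exp(\Omega(w^2/n))$ (Ben-Sasson & Wigderson, 2001). This is trivial for $w\le\sqrt n$, and necessarily so: some 3-CNFs need width $\Omega(\sqrt n)$ but have polynomial-size refutations (Bonet & Galesi, 2001). The general bound $\exp(\Omega(k^2/n))$ for isomorphism formulas (Torán & Wörz, 2023) has the same limitation. This leaves a basic question: *Can resolution have short proofs where the WL test needs high dimension?*

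Our main result is a negative answer when the color classes are small. Suppose that $k$-WL does not distinguish $f$ from a satisfiable formula, and that every WL class of literals has at most five elements. Then refuting $f$ takes size $2^{\Omega(k^\varepsilon)}$ for an absolute constant $\varepsilon>0$ (Theorem 5.1). Classes of any bounded size are allowed if their symmetry groups are primitive or have prime-power order. We assume nothing about expansion, clause width or the number of variables.

The method settles the corresponding question for two standard families. For graphs with color classes of size at most five, the WL dimension of a pair determines the resolution size of its isomorphism formula up to a quasi-polynomial (Theorem 5.5). Almost all known lower bounds for WL already hold for such graphs (Lichter et al., 2024). For arbitrary systems of parity constraints, we obtain a size-width relation in which $n$ does not appear (Theorem 6.1).

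We take from Peltonen & Wattenhofer (2026) the idea of playing the pebble game between an unsatisfiable formula and a satisfiable partner, and of reading pebbled literals as a partial assignment. The partial assignments obtained in this way come from cosets of groups. This structure lets us avoid the wide clauses of a short proof without fixing any variable permanently.

## 2 Preliminaries

**Resolution.** A CNF formula $f$ is a set of clauses, and a clause is a set of literals. A *resolution refutation* of $f$ is a sequence of clauses ending in the empty clause. Each clause belongs to $f$, or contains an earlier clause, or is the resolvent $C\cup C'$ of earlier clauses $C\cup\{x\}$ and $C'\cup\{\neg x\}$. The earlier clauses are its *premises*, and $x$ is the *pivot*. The *size* of a refutation is its number of clauses, and its *width* is the size of its largest clause. Logarithms are binary.

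**Graphs of formulas.** The graph $\mathrm{LCN}(f)$ has a node for each clause and for both literals of each variable. Edges join clauses to their literals, and edges of a second color join $x$ to $\neg x$. We allow any node coloring that separates literals from clauses.

**Weisfeiler-Leman test.** We use the convention in which $k$-WL corresponds to the bijective $k$-pebble game (Cai et al., 1992; Hella, 1996). A partial map from $G$ to $G'$ on at most $k$ nodes is *winning* if the duplicator wins the game from that position. The test fails to distinguish $G$ and $G'$ exactly when the empty map is winning. We need the following standard properties.

- Winning maps are partial isomorphisms. They are closed under restriction, inversion and composition.
- A winning map on fewer than $k$ nodes has a winning extension with any prescribed node in its domain, and one with any prescribed node in its range.

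**Classes.** Two nodes $u,v$ of $G$ are in the same *class* if $u\mapsto v$ is winning from $G$ to itself. The classes refine the node coloring. For a class $X$ with $|X|<k$, the winning permutations of $X$ form a transitive group $\Gamma_X$. We call $X$ *tame* if $\Gamma_X$ is primitive or has prime-power order.

**Observation 2.1.** Every class with at most five elements is tame. Indeed, transitive groups of prime degree are primitive, and imprimitive groups of degree four are 2-groups.

## 3 Local solutions of SAT formulas

We first isolate what a satisfiable partner provides.

**Definition 3.1 (Coset system).** A *coset system of order $K$* has a finite set of *sites* and a finite group $\Gamma_X$ for each site $X$. For every set $A$ of at most $K$ sites, it has a left coset $\Omega_A$ of a subgroup $\Gamma_A\le\prod_{X\in A}\Gamma_X$. We require that $\Omega_{\{X\}}=\Gamma_X$, and that restriction maps $\Omega_A$ onto $\Omega_B$ whenever $B\subseteq A$.

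Elements of $\Omega_A$ are *local solutions* with domain $A$. For $|A\cup B|\le K$, we call $a\in\Omega_A$ and $b\in\Omega_B$ *compatible* if they have a common extension in $\Omega_{A\cup B}$.

**Observation 3.2.**

1. If $B\subseteq A$, a uniform element of $\Omega_A$ restricts to a uniform element of $\Omega_B$.
2. For $a,a'\in\Omega_A$, the sets of elements of $\Omega_B$ compatible with $a$ and with $a'$ are equal or disjoint.

*Proof.* The fibers of a restriction are cosets of one subgroup, which gives (1). Cosets are closed under $(x,y,z)\mapsto xy^{-1}z$. So if $(a,b)$, $(a',b)$ and $(a',b')$ are compatible pairs, then so is $(a,b')$. ∎

Now give each variable $x$ a site $X$ and a *test* $\Gamma_X\to\{0,1\}$, which specifies the truth value of $x$. A local solution $a$ on fewer than $K$ sites *forces* a literal true (or false) if every value at the literal's site that is compatible with $a$ makes it true (or false). Forcing is preserved when $a$ is extended. We say that $a$ *falsifies* a clause if it forces all its literals false.

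**Definition 3.3 (Coset model).** A coset system of order $K$ with tests is a *coset model* of $f$ if no local solution on fewer than $K$ sites falsifies a clause of $f$. It is *$Q$-tame* if every site $X$ has $|\Gamma_X|\le Q$ and satisfies one of the following:

- (a) $|\Gamma_X|$ is a prime power;
- (b) for every normal subgroup $N\ne1$ of $\Gamma_X$, each test at $X$ takes the same set of values on all cosets of $N$.

**Lemma 3.4.** *Let $k>q$. Suppose that $k$-WL does not distinguish $\mathrm{LCN}(f)$ from $\mathrm{LCN}(f')$, where $f'$ is satisfiable. If the literal classes of $f$ are tame and have size at most $q$, then $f$ has a $q!$-tame coset model of order $\lfloor (k-1)/q\rfloor$.*

The sites are the literal classes, and the local solutions are the winning maps. The tests pull back a satisfying assignment of $f'$. See Appendix A for the proof.

## 4 Related work

**Expressivity for SAT.** Peltonen & Wattenhofer (2026) prove that $k$-WL does not decide satisfiability, and that indistinguishability by color refinement survives the assignment of about $k/2$ variables. Karalias et al. (2026) show that one step of resolution can separate formulas that color refinement confuses. Indistinguishable pairs of linear systems go back to Atserias et al. (2009). Berkholz & Grohe (2017) relate bounded color classes to constraints given by cosets.

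**Size and width.** The two closest results concern special families. Torán & Wörz (2023) consider $n$-node graphs that need $k$ first-order variables to be distinguished. They prove a resolution upper bound of $n^{O(k)}$, a tree-like lower bound of $2^{k-1}$, and a general lower bound of $\exp(\Omega(k^2/n))$ for bounded color classes.

Galesi et al. (2019) prove a lower bound of $2^{\mathrm{tw}^{\Omega(1)}}$ for Tseitin formulas on graphs of treewidth $\mathrm{tw}$. This answered a question of Alekhnovich & Razborov (2011) on quasi-polynomial proof search. For regular resolution and bounded degree, the exponent is linear (de Colnet & Mengel, 2021). These arguments use graph minors, and so rely on each variable occurring in two equations. Other ways around the loss of $n$ use expansion (Razborov, 2015; Sokolov, 2022). We know of no earlier bound that covers all linear systems and is independent of $n$.

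**Techniques.** We view a refutation as a game (Pudlák, 2000). The random thresholds in Appendix C follow the low-diameter decompositions of Linial & Saks (1993) and Miller et al. (2013). The recursion on path length follows Savitch (1970). The rounds in Appendix B resemble the small-restriction switching lemma of Segerlind et al. (2004).

## 5 Hardness of indistinguishable instances

### 5.1 k-WL indistinguishable formulas

**Theorem 5.1.** *For every $q$ there is $\varepsilon>0$ such that the following holds. Suppose that $k$-WL does not distinguish $\mathrm{LCN}(f)$ from the LCN of a satisfiable formula, and that the literal classes of $f$ are tame and have size at most $q$. Then every resolution refutation of $f$ has size $2^{\Omega(k^\varepsilon)}$. The implied constant depends only on $q$.*

The proof has two steps. A local solution leaves a clause *undecided* if it neither falsifies the clause nor forces one of its literals true. A set $Z$ of fewer than $K$ sites is a *kernel with error $\eta$* for a clause if at most an $\eta$ fraction of $\Omega_Z$ leaves it undecided. The first step shows that clauses of any width have small kernels.

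**Lemma 5.2.** *For every $Q$ there is $c$ such that, for all integers $h\ge2$ and every $Q$-tame coset model of order $K>h^c$, each clause has a kernel with at most $h^c$ sites and error $2^{-h}$.*

The second step is the core of the paper. It does not need tameness.

**Lemma 5.3.** *There is an integer constant $c_0$ such that the following holds. Let $f$ have a coset model of order $K$ and a refutation of size $S\ge2$, and put $L=\lceil\log S\rceil$. Let $H,M\ge1$. Suppose that each clause $C$ of the refutation has a kernel $Z_C$ with at most $H$ sites and error $2^{-c_0L^4}$, and that at most $M$ elements of $\Omega_{Z_C}$ falsify $C$. Then*
$$K\le c_0L^2(L+\log M)H.$$

The proofs are in Appendices B and C. For Lemma 5.3, we walk from the empty clause towards the axioms, holding a local solution that falsifies the current clause. The walk can stop only at an undecided kernel value. Such values are rare, but sampling afresh at each step does not avoid them, since a refutation can forget a value and ask again.

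We therefore measure how close the walk is to each undecided event. When it gets close, we sample the relevant kernel in advance and keep the sample. Random thresholds ensure that few clauses are close at once. A doubling recursion keeps only $O(L)$ batches of samples at any time, and prevents their bias from accumulating.

**Theorem 5.4.** *For every $Q$ there is $\varepsilon>0$ such that a formula with a $Q$-tame coset model of order $K$ requires resolution size $2^{\Omega(K^\varepsilon)}$.*

*Proof.* Take a refutation of size $S\ge2$, and let $h=c_0L^4$ and $H=h^c$. Either $K\le H$, or Lemma 5.2 supplies the kernels for Lemma 5.3 with $M=Q^H$. In both cases $K$ is bounded by a polynomial in $L$ that depends only on $Q$. ∎

Theorem 5.1 follows from Theorem 5.4 and Lemma 3.4.

**Implications for solvers.** Suppose that $f$ has literal classes of size at most five, and that a resolution-based solver refutes it in $S$ steps. Then $(\log S)^{O(1)}$-WL distinguishes $f$ from every satisfiable formula. Conversely, an instance of this kind that defeats $k$-WL takes such a solver $2^{k^{\Omega(1)}}$ steps, even if its heuristics are not bounded by WL.

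### 5.2 Isomorphism formulas

The formula $\mathrm{ISO}(G,G')$ has variables $x_{uv}$ for $u\in V(G)$ and $v\in V(G')$. Its clauses are $\bigvee_v x_{uv}$ for each $u$, $\bigvee_u x_{uv}$ for each $v$, and $\neg x_{uv}\vee\neg x_{u'v'}$ whenever $\{u\mapsto v,u'\mapsto v'\}$ is not a partial isomorphism.

**Theorem 5.5.** *For every $q$ there is $\varepsilon>0$ such that the following holds. If $k$-WL does not distinguish $G$ and $G'$, and the classes of $G$ are tame and have size at most $q$, then every resolution refutation of $\mathrm{ISO}(G,G')$ has size $2^{\Omega(k^\varepsilon)}$.*

The proof is in Appendix A. Now let $G,G'$ be non-isomorphic $n$-node graphs with color classes of size at most five, and let $k$ be the least dimension that distinguishes them. On such graphs, five extra variables suffice to eliminate counting quantifiers, so the upper bound of Torán & Wörz (2023) applies. The minimum refutation size $S$ therefore satisfies
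$$2^{\Omega(k^\varepsilon)}\le S\le n^{O(k)}.$$
In particular, $S$ is quasi-polynomial in $n$ if and only if $k$ is polylogarithmic in $n$.

## 6 Positive results for parity formulas

A *parity formula of arity $r$* encodes a system of linear equations over $\mathbb F_2$ with at most $r$ variables each. It has one clause for each assignment to the variables of an equation that violates it. The natural satisfiable partner is the homogeneous system, and the local solutions are sign changes. Here we obtain an explicit exponent.

**Theorem 6.1.** *If a parity formula of arity $r$ has a resolution refutation of size $S\ge2$, then it has one of width $r+O(\log^7S)$.*

Deriving all clauses of width $1,2,3,\dots$ in turn gives the following.

**Corollary 6.2.** *Given an unsatisfiable parity formula of arity $r$ with $n$ variables, a resolution refutation can be found in time $n^{O(r+\log^7S)}$, where $S$ is the size of its smallest refutation.*

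For general CNF formulas, quasi-polynomial proof search would put NP in quasi-polynomial time (Atserias & Müller, 2020).

The result extends to the system $\mathrm{Res}(d)$, whose lines are $d$-DNFs. On parity formulas of bounded arity, it is at most quasi-polynomially stronger than resolution.

**Corollary 6.3.** *Fix $d$. If a parity formula of arity $r$ has a $\mathrm{Res}(d)$ refutation with $S\ge4$ symbols, then it has a resolution refutation of width $r+(\log S)^{O(1)}$.*

Theorem 6.1 and Corollary 6.3 are proved in Appendix D.

## 7 Conclusions and future work

For formulas with small tame classes, a WL-indistinguishable satisfiable partner certifies hardness for resolution, however large the formula is. The gap between size and width found by Bonet & Galesi (2001) cannot occur for parity formulas.

Two questions remain. First, we have not optimized the exponents, and the true bound may be $2^{\Omega(k)}$. Second, we do not treat arbitrary classes. Tameness is used only through Lemma B.1, which fails for $\mathbb Z_6$-linear constraints because of the superpolynomial matching vector families of Grolmusz (2000). Classes that mix primes, and classes of unbounded size, seem to need a new idea.

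## Reproducibility statement

All results are theoretical. The deferred proofs are given in full in Appendices A–D.

## A Coset models from pebble games (proofs of Lemma 3.4 and Theorem 5.5)

Let $G,G'$ be $k$-WL indistinguishable. Take as sites any collection of classes of $G$ of size at most $q<k$, and put $K=\lfloor(k-1)/q\rfloor$. For a set $A$ of at most $K$ sites, let $\Omega_A$ be the set of winning maps from $G$ to $G'$ with domain $\bigcup A$. Let $\Gamma_A$ be the group of winning permutations of $\bigcup A$. By the extension property, $\Omega_A$ is nonempty and restricts onto $\Omega_B$ for $B\subseteq A$.

For a site $X$, let $X'$ be the set of nodes $v$ such that $u\mapsto v$ is winning for some $u\in X$. Every winning map with domain $X$ has range exactly $X'$. Indeed, it extends to a winning map with any given $v\in X'$ in its range, and the preimage of $v$ lies in $X$. Hence $\pi^{-1}\pi'\in\Gamma_A$ for all $\pi,\pi'\in\Omega_A$, and $\Omega_A=\pi\Gamma_A$.

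Fix $\pi_X\in\Omega_{\{X\}}$ for each site, and identify $\pi\in\Omega_A$ with $(\pi_X^{-1}\pi|_X)_{X\in A}$. This gives a coset system of order $K$.

Each test below depends only on the image of one node of its site. A nontrivial normal subgroup of a primitive group is transitive, so such tests satisfy condition (b) when $\Gamma_X$ is primitive. Tame classes therefore give a $q!$-tame system.

*Proof of Lemma 3.4.* The sites are the literal classes. Let $\sigma$ satisfy $f'$. The site of a variable $x$ is the class of the literal $x$, and its test is $\pi\mapsto\sigma(\pi(x))$.

Let $a\in\Omega_A$ with $|A|<K$, and let $C\in f$. Extend $a$ to the node $C$. Its image is a clause of $f'$, which contains a literal $u'$ that is true under $\sigma$. Extend again so that $u'$ is in the range. Its preimage $u$ belongs to $C$. Now drop $C$ from the domain, and extend to the site of the variable of $u$. These steps use at most $q|A|+q+1\le k$ pebbles. The resulting map preserves negation edges, so its value at that site makes $u$ true. Thus $a$ does not falsify $C$. ∎

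*Proof of Theorem 5.5.* Take all classes of $G$ as sites. The variable $x_{uv}$ has the class of $u$ as its site, and is true when $\pi(u)=v$.

Let $a\in\Omega_A$ with $|A|<K-1$. Given a clause of $\mathrm{ISO}(G,G')$, we can make one of its literals true by extending $a$ to at most two more sites. For $\bigvee_vx_{uv}$, add the class of $u$. For $\bigvee_ux_{uv}$, put $v$ in the range and add the class of its preimage. For a negative clause, add the classes of $u$ and $u'$. So we have a $q!$-tame coset model of order $K-1$, and Theorem 5.4 applies. ∎

## B Small kernels (proof of Lemma 5.2)

We may assume $Q\ge2$. Let $u$ be a literal with site $X$, and let $|A|<K$. Let $N(u\mid A)$ be the set of $X$-coordinates of those elements of $\Gamma_{A\cup\{X\}}$ that are trivial on $A$. It is a normal subgroup of $\Gamma_X$, because $\Gamma_{A\cup\{X\}}$ projects onto $\Gamma_X$. The values at $X$ compatible with $a\in\Omega_A$ form a coset of $N(u\mid A)$.

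If $A\subseteq A'$, then $N(u\mid A')\le N(u\mid A)$. When equality holds, extending $a$ to $A'$ does not change the compatible values at $X$. When $N(u\mid A)=1$, every $a\in\Omega_A$ forces $u$ true or false.

We say that $u$ is *open* under $a$ if $a$ does not force it false.

**Lemma B.1.** *Let $U$ be a set of literals with $N(u\mid A)\neq1$ for all $u\in U$. There is $B\subseteq U$ with $|B|\le1+Q(|A|\log Q+1)^Q$ such that, for every $a\in\Omega_A$, if some literal of $U$ is open under $a$, then so is some literal of $B$.*

*Proof.* A literal whose site satisfies (b) is open under all $a$ or under none. At most one such literal is needed.

Now fix a prime $p\le Q$, and consider the literals whose site group is a $p$-group. Fix $a_0\in\Omega_A$. Define $\varphi_u:\Gamma_A\to\mathbb F_p$ by $\varphi_u(g)=1$ if $u$ is open under $a_0g$, and $\varphi_u(g)=0$ otherwise. Lifting $g$ to $\Gamma_{A\cup\{X\}}$ and projecting to $X$ defines a homomorphism from $\Gamma_A$ to the $p$-group $P=\Gamma_X/N(u\mid A)$. The function $\varphi_u$ factors through it.

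The group $\Gamma_A$ has generators $g_1,\dots,g_e$ with $e\le|A|\log Q$. The products of the elements $g_i-1$, including the empty product, span the group algebra $\mathbb F_p[\Gamma_A]$. The augmentation ideal of $\mathbb F_p[P]$ is nilpotent and has dimension less than $Q$, so its $Q$-th power is zero. Hence the linear extension of $\varphi_u$ vanishes on all products of length at least $Q$. The functions $\varphi_u$ therefore span a space of dimension at most $(e+1)^Q$.

Put into $B$ literals whose functions form a basis of this space. If the basis functions vanish at $g$, then every $\varphi_u$ does. Repeating this for each prime proves the lemma. ∎

*Proof of Lemma 5.2.* Let $C$ be a clause, and put $T=Q(h+Q)$. We maintain a set $A$ of sites and a set $U\subseteq C$ of *pending* literals. Initially $A=\varnothing$, and $U$ consists of the literals with $N(u\mid\varnothing)\ne1$.

A round starts with $A_0=A$. For $t=1,\dots,T$, let
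$$U_t=\{u\in U: N(u\mid A_{t-1})=N(u\mid A_0)\}.$$
Apply Lemma B.1 to $U_t$ and $A_0$ to obtain $B_t$. Form $A_t$ by adding the sites of $B_t$ to $A_{t-1}$. At the end of the round, *retire* the literals in
$$U^*=\{u\in U:N(u\mid A_T)=N(u\mid A_0)\}.$$
Set $A=A_T$, and keep pending those $u\in U\setminus U^*$ with $N(u\mid A)\ne1$.

The group of a literal that stays pending shrinks by a factor of at least two. So nothing is pending after $\lceil\log Q\rceil$ rounds. Let $Z$ be the final set of sites. A round adds at most $T(1+Q(|A|\log Q+1)^Q)$ sites, so $|Z|\le h^c$ for a constant $c=c(Q)$.

Take $a\in\Omega_Z$ uniformly. A round *fails* if some literal of $U^*$ is open under $a|_{A_0}$, but $a$ makes no literal of $B_1\cup\dots\cup B_T$ true. Condition on a value of $a|_{A_0}$ under which a literal of $U^*$ is open. Since $U^*\subseteq U_t$, each $B_t$ contains a literal $u_t$ that is open under this value. Conditioning further on $a|_{A_{t-1}}$ leaves the compatible values at the site of $u_t$ unchanged. So $u_t$ is true with conditional probability at least $1/Q$. A round thus fails with probability at most $(1-1/Q)^T\le e^{-h-Q}$, and some round fails with probability at most $2^{-h}$.

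Suppose that no round fails and that $a$ forces no literal of $C$ true. Then all retired literals are forced false. Every other literal has $N(u\mid Z)=1$, so it is also forced false. Hence $a$ falsifies $C$. ∎

## C Avoiding undecided clauses (proof of Lemma 5.3)

Throughout, "clause" means one of the $S$ clauses of the refutation. Set
$$\delta=3L+2,\qquad D=\delta(L+2),\qquad R=2SD\,\bigl(S(L+1)+1\bigr)^{L+1},$$
$$m=\lceil(L+1)\log(SM+1)\rceil+2.$$
Both $D$ and $\log R$ are $O(L^2)$. For large enough $c_0$, every kernel therefore has error at most $R^{-2D}$.

We assume that
$$K\ge(L+3)(m+3)H$$
and derive a contradiction. This proves the lemma, since $m=O(L(L+\log M))$. The assumption ensures that all sets of sites used below have size at most $K$.

### C.1 Distance to an undecided clause

For a function $\Phi$ on $\Omega_{Z_C}$ and a local solution $a$, let $\mathbb E[\Phi\mid a]$ be the average of $\Phi$ over the elements compatible with $a$. By Observation 3.2(1), if $\omega$ is a uniform extension of $a$ to a fixed larger domain, then the expectation of $\mathbb E[\Phi\mid\omega]$ is $\mathbb E[\Phi\mid a]$.

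Let $\mathcal A$ be the family of unions of at most $L+1$ kernels, so that $|\mathcal A|\le R$. Fix $A\in\mathcal A$. By Observation 3.2(2), the sets of elements compatible with the various $a\in\Omega_A$ partition $\Omega_{Z_C}$. Let $P_A\Phi$ be obtained by averaging $\Phi$ over each part. It is again a function on $\Omega_{Z_C}$, it has the same mean as $\Phi$, and
$$\mathbb E[\Phi\mid a]=(P_A\Phi)(b)\quad\text{for all compatible }a\in\Omega_A,\ b\in\Omega_{Z_C}.\tag{1}$$

Let $\Phi_C^0$ be the indicator of the elements of $\Omega_{Z_C}$ that leave $C$ undecided, and define
$$\Phi_C^{t+1}=R\sum_{A\in\mathcal A}P_A\Phi_C^t.$$
The *distance* $d_C(a)$ is the least $t<D$ with $\mathbb E[\Phi_C^t\mid a]\ge1$. It equals $D$ if there is no such $t$.

The mean of $\Phi_C^t$ is at most $R^{2t-2D}$, so the empty local solution has distance $D$. If the domain of $a$ contains $Z_C$ and $a|_{Z_C}$ leaves $C$ undecided, then $d_C(a)=0$.

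**Lemma C.1.** *Let $A\in\mathcal A$, and let $a\in\Omega_A$ be compatible with $\omega\in\Omega_W$. If $A\subseteq W$ or $Z_C\subseteq W$, then*
$$R\cdot\mathbb E[\Phi_C^t\mid a]\le\mathbb E[\Phi_C^{t+1}\mid\omega].$$

*Proof.* In both cases, every $b\in\Omega_{Z_C}$ compatible with $\omega$ is compatible with $a$. By (1), every such $b$ satisfies $\Phi_C^{t+1}(b)\ge R\,(P_A\Phi_C^t)(b)=R\cdot\mathbb E[\Phi_C^t\mid a]$. ∎

In particular, forgetting costs at most one unit of distance:
$$d_C(\omega|_A)\ge d_C(\omega)-1\quad\text{for }A\in\mathcal A,\ A\subseteq W.\tag{2}$$

### C.2 Random thresholds

A *position* is a local solution $a$ with domain $Z_{C_1}\cup\dots\cup Z_{C_i}$, where $0\le i\le L+1$, such that $a|_{Z_{C_j}}$ falsifies $C_j$ for each $j$. There are at most $(SM+1)^{L+1}\le2^{m-2}$ positions.

Given thresholds $\theta_C$, we call a clause $C$ *close* to $a$ if $d_C(a)<\theta_C$. We call $a$ *safe* if $d_C(a)>\theta_C-\delta$ for all $C$.

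**Lemma C.2.** *There are thresholds $\theta_C\in[\delta,D]$ such that fewer than $m$ clauses are close to any safe position.*

*Proof.* Choose independent integers $\rho_C\ge0$ with $\Pr[\rho_C\ge i]=2^{-i}$, and put $\theta_C=\delta(\rho_C+1)$. Some threshold exceeds $D$ with probability at most $S2^{-L-2}\le1/4$.

Fix a position $a$, and let $v_C=\lfloor d_C(a)/\delta\rfloor$. These numbers do not depend on the thresholds. The clause $C$ is close exactly when $\rho_C\ge v_C$, while safety requires $\rho_C\le v_C$. Condition on the set of close clauses. Each of them has $\rho_C=v_C$ with probability $1/2$, independently. So the probability that $a$ is safe and has at least $m$ close clauses is at most $2^{-m}$. The sum over all positions is at most $1/4$. ∎

We fix such thresholds.

### C.3 A tree of local solutions

A *history* is a sequence $\tau=((C_1,j_1),\dots,(C_i,j_i))$ with $0\le i\le L+1$, where each entry consists of a clause and a *level* in $\{0,\dots,L\}$. Its *current clause* is $C_i$. The current clause of the empty history is the final, empty clause. Write $A_\tau=Z_{C_1}\cup\dots\cup Z_{C_i}$.

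We declare some histories *live*. A live history receives a position $a_\tau\in\Omega_{A_\tau}$ and a random extension $\omega_\tau$ of it. The *guard* of a live history is the set of sites consisting of

- the kernels of all clauses close to $a_\tau$, and
- the kernels of the premises of the current clause and the site of its pivot, where these exist.

The empty history is live. Its position is empty, and its $\omega$ is a uniform local solution on its guard.

Let $\tau$ be live and have length at most $L$, and let $\tau'=\tau\cdot(C,j)$. A *candidate* for $\tau'$ is an extension $a\in\Omega_{A_{\tau'}}$ of $a_\tau$ such that $a|_{Z_C}$ falsifies $C$ and
$$d_B(a)\ge\min\{d_B(a_\tau),\ \theta_B-2j\}-1\quad\text{for every clause }B.\tag{3}$$
The set of candidates depends on $a_\tau$, but not otherwise on $\omega_\tau$.

The history $\tau'$ is live if some candidate is compatible with $\omega_\tau$. In that case $a_{\tau'}$ is the *first* such candidate, in an order of $\Omega_{A_{\tau'}}$ fixed in advance. We obtain $\omega_{\tau'}$ by extending $\omega_\tau\cup a_{\tau'}$ uniformly at random to the guard of $\tau'$.

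By (3) and induction, a live history of length $i$ satisfies
$$d_B(a_\tau)\ge\theta_B-2L-i>\theta_B-\delta\quad\text{for every clause }B.\tag{4}$$
So $a_\tau$ is safe, and Lemma C.2 bounds its guard. Each of the at most $L+2$ prefixes of $\tau$ contributes at most $(m+3)H$ sites to the domain of $\omega_\tau$. This leaves room for the further kernels and sites against which we test compatibility.

The next lemma is the reason for choosing the first candidate.

**Lemma C.3.** *Condition on $\tau$ being live and on the value of $a_\tau$. Then the domain of $\omega_\tau$ is determined, and $\omega_\tau$ is a uniform extension of $a_\tau$ to that domain.*

*Proof.* The positions of the prefixes of $\tau$ are restrictions of $a_\tau$, and they determine the guards. This gives the first claim. We prove the second by induction. It holds for the empty history.

Let $\tau'=\tau\cdot(C,j)$, and condition on $\tau$ being live and on $a_\tau$. For a candidate $a$, let $V(a)$ be the set of values of $\omega_\tau$ that are compatible with $a$. By Observation 3.2(2), any two of these sets are equal or disjoint. Hence the event that $\tau'$ is live with $a_{\tau'}=a$ is either empty or exactly the event $\omega_\tau\in V(a)$.

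In the second case, conditioning on this event makes $\omega_\tau$ uniform on $V(a)$. Equivalently, $\omega_\tau\cup a$ is a uniform extension of $a$. By Observation 3.2(1), so is $\omega_{\tau'}$. ∎

There are at most $R/2$ triples $(\tau,B,t)$ consisting of a history, a clause and an integer $0\le t<D$. By Lemma C.3, Markov's inequality and a union bound, there is an outcome in which
$$\mathbb E[\Phi_B^t\mid\omega_\tau]\le R\cdot\mathbb E[\Phi_B^t\mid a_\tau]\tag{5}$$
for all such triples with $\tau$ live. We fix this outcome.

**Lemma C.4.** *Let $\tau$ be live, let $A\in\mathcal A$, and let $a\in\Omega_A$ be compatible with $\omega_\tau$. If $a$ is a restriction of $\omega_\tau$, or if $B$ is close to $a_\tau$, then $d_B(a)\ge d_B(a_\tau)-1$.*

*Proof.* Let $t=d_B(a)$. We may assume $t\le D-2$. Lemma C.1 applies in both cases, since the guard contains the kernels of the close clauses. Together with (5), it gives
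$$R\le R\cdot\mathbb E[\Phi_B^t\mid a]\le\mathbb E[\Phi_B^{t+1}\mid\omega_\tau]\le R\cdot\mathbb E[\Phi_B^{t+1}\mid a_\tau].$$
Hence $d_B(a_\tau)\le t+1$. ∎

### C.4 Walking through the refutation

A *step* leads from a clause to one of its premises.

**Lemma C.5.** *Let $\tau$ be a live history of length $i$ with current clause $C$, and let $i+j\le L$. Then some clause $C'$ is reached from $C$ by $2^j$ steps and makes $\tau\cdot(C',j)$ live.*

*Proof.* We use induction on $j$. In each case it suffices to exhibit one candidate compatible with $\omega_\tau$.

*Case $j=0$.* The local solution $\omega_\tau$ falsifies $C$, so $C\notin f$, and $C$ has premises. The domain of $\omega_\tau$ contains the site of the pivot, if there is one. Hence $\omega_\tau$ falsifies some premise $C'$. Let $a$ be the restriction of $\omega_\tau$ to $A_\tau\cup Z_{C'}$.

By Lemma C.4, $d_B(a)\ge d_B(a_\tau)-1$ for all $B$, which gives (3). By (4),
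$$d_{C'}(a)\ge\theta_{C'}-3L-1>0.$$
So $a|_{Z_{C'}}$ does not leave $C'$ undecided. It cannot force a literal of $C'$ true, because its extension $\omega_\tau$ falsifies $C'$. Thus it falsifies $C'$, and $a$ is a candidate.

*Case $j\ge1$.* Two applications of the induction hypothesis give live histories
$$\tau_1=\tau\cdot(C'',j-1),\qquad\tau_2=\tau_1\cdot(C',j-1),$$
where $C'$ is reached from $C$ by $2^j$ steps. Let $a$ be the restriction of $a_{\tau_2}$ to $A_\tau\cup Z_{C'}$. It extends $a_\tau$, and $a|_{Z_{C'}}$ falsifies $C'$. It is compatible with $\omega_\tau$, since $\omega_{\tau_2}$ extends both. It remains to check (3).

If $B$ is close to $a_\tau$, then Lemma C.4 gives $d_B(a)\ge d_B(a_\tau)-1$.

Otherwise $d_B(a_\tau)\ge\theta_B$. Applying (3) to $\tau_1$ and then to $\tau_2$ yields
$$d_B(a_{\tau_2})\ge\theta_B-2(j-1)-2=\theta_B-2j.$$
By (2), $d_B(a)\ge\theta_B-2j-1$. So (3) holds for every $B$. ∎

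*Proof of Lemma 5.3.* Apply Lemma C.5 to the empty history with $j=L$. We obtain $2^L\ge S$ consecutive steps. Each leads to an earlier clause of a refutation with only $S$ clauses, which is a contradiction. ∎

## D Parity formulas (proofs of Theorem 6.1 and Corollary 6.3)

Let $f$ be an unsatisfiable parity formula of arity $r$ with minimum refutation width $w$. We may assume $w>r+1$.

For each set $A$ of at most $w-1$ variables, start with the set $\Omega_A\subseteq\mathbb F_2^A$ of assignments that satisfy all equations contained in $A$. For pairs $A$ and $A'=A\cup\{x\}$, repeat the following operations until nothing changes:

- intersect $\Omega_{A'}$ with the preimage of $\Omega_A$;
- intersect $\Omega_A$ with the projection of $\Omega_{A'}$.

Every $\Omega_A$ remains an affine subspace or becomes empty. For each excluded assignment, the clause that forbids it has a derivation of width at most $w-1$. Indeed, the initial exclusions and the first operation correspond to weakening, and the second operation corresponds to resolution on $x$.

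The empty clause has no such derivation, so $\Omega_\varnothing$ stays nonempty. At the end all restrictions are onto, so every $\Omega_A$ is nonempty. After translating each coordinate so that $\Omega_{\{x\}}$ is a subgroup, we have a coset system whose sites are the variables.

A local solution on fewer than $w-1-r$ variables extends to the variables of any equation, and then satisfies it. This gives a coset model of $f$ of order $K=w-1-r$.

*Proof of Theorem 6.1.* Let $h=c_0L^4$. We may assume $K>h$. We build the kernel of a clause $C$ greedily, starting from $Z=\varnothing$ and the empty local solution $a$.

While $|Z|<h$ and $a$ leaves $C$ undecided, some literal of $C$ is forced neither true nor false. Add its variable to $Z$, and extend $a$ so that this literal is false. By Observation 3.2(1), each such step doubles $|\Omega_Z|$.

At the end, every element of $\Omega_Z$ other than $a$ makes a literal of $C$ true. The element $a$ leaves $C$ undecided only if $|\Omega_Z|=2^h$. So Lemma 5.3 applies with $H=h$ and $M=1$, and gives $w-1-r=O(L^7)$. ∎

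*Proof of Corollary 6.3.* For each conjunction of at most $d$ literals that occurs in the refutation, add a new variable and the clauses defining it. The $\mathrm{Res}(d)$ refutation translates into a resolution refutation of the enlarged formula, of size polynomial in $S$ (Atserias & Bonet, 2004).

Take as sites the sets $X$ of at most $d$ original variables. Identify the affine space $\Omega_X$ with its group of translations, which is a 2-group of order at most $2^d$. The local solutions on a family $A$ of sites are the elements of $\Omega_{\bigcup A}$. Each variable is evaluated at the site formed by the original variables on which it depends.

Every clause of the enlarged formula depends on at most $\max(r,d)$ original variables, and is true under all local solutions on them. We thus have a $2^d$-tame coset model of order $\lfloor(w-1-r-d)/d\rfloor$ whenever this number is positive. Theorem 5.4 gives $w\le r+(\log S)^{O(1)}$. ∎
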